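# Statistical and Computational Limits of Privately Estimating Higher Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private estimation of the $p$th moment tensor of a $d$-dimensional distribution, up to error $\alpha$ in injective norm. First, we determine the sample complexity up to logarithmic factors, for every $p\ge2$ and every number $k>p$ of bounded moments. For subgaussian data it is
$$\tilde\Theta\left(\frac d{\alpha^2}+\min\left\{\frac{d^{3/2}}{\alpha^2\varepsilon},\frac{d^{(p+1)/2}}{\alpha\varepsilon}\right\}\right).$$
Thus adding Gaussian noise, which is optimal for means and covariances, is suboptimal for every $p\ge3$. Second, under the tensor PCA conjecture, we show that for polynomial-time algorithms the $\alpha^2$ inside the minimum must be replaced by $\alpha^3$. In particular, there are sample sizes at which third moments can be estimated efficiently, and can be estimated privately, but not both.

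Both lower bounds use fingerprinting to bound the nuclear norm of the Jacobian of an estimator's mean. For the second, we show that an accurate estimator with a small Jacobian detects a planted spike by disagreeing with its own low-degree approximation.

## 1 Introduction

Many algorithms for mixture models, independent component analysis and other latent variable problems begin by estimating a moment tensor $T=\mathbb E[X^{\otimes p}]$. The relevant error is usually the *injective norm*
$$\|A\|=\sup\{\langle A,v_1\otimes\cdots\otimes v_p\rangle: v_1,\dots,v_p\text{ unit vectors}\},$$
which controls the $p$th moment of every one-dimensional projection. It is the Euclidean norm for $p=1$ and the spectral norm for $p=2$. We study this task under differential privacy.

**Definition 1.1** [DMNS06]. A randomized algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[M(\mathbf X)\in O]\le e^\varepsilon\,\mathbb P[M(\mathbf X')\in O]+\delta$ for all events $O$ and all datasets $\mathbf X,\mathbf X'$ differing in one sample.

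The first two moments are well understood. Following [KLSU19, KSU20, KMS22], Narayanan [Nar23] showed that privacy costs $d/(\alpha^{k/(k-1)}\varepsilon)$ samples for the mean of a distribution with $k$ bounded moments, and $d^{3/2}/(\alpha\varepsilon)$ samples for a Gaussian covariance in spectral norm. For normalized data, both bounds are matched up to logarithms by the *Gaussian mechanism*, which truncates the samples and adds noise to the empirical moment.

For the $p$th moment of subgaussian data, this mechanism costs $d^{(p+1)/2}/(\alpha\varepsilon)$ samples. Does the sequence of optimal costs $d,d^{3/2}$ continue with $d^2,d^{5/2},\dots$? And how do heavy tails change it? The answer turns out to depend on the running time allowed.

### 1.1 This work

Fix an integer $p\ge2$ and $k\in(p,\infty]$. For finite $k$, let $\mathcal P_k$ contain the distributions on $\mathbb R^d$ with $\mathbb E|\langle X,v\rangle|^k\le1$ for all unit $v$. Let $\mathcal P_\infty$ be the subgaussian class, defined by $\mathbb E\exp(\langle X,v\rangle^2)\le2$. An algorithm is *$\alpha$-accurate* on a class if $\mathbb E\|M(X_1,\dots,X_n)-T\|\le\alpha$ for i.i.d. samples from any distribution in the class. Throughout,
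$$\tau=\frac k{k-p}\quad(\tau=1\text{ if }k=\infty),\qquad R=d^{(p-2)/2},\qquad K=\min\{1/\alpha,R\}^{\max\{2-\tau,0\}}.$$

**Theorem 1.2** (Informal, see Theorems 4.1 and 6.1). *For $\varepsilon\le1$ and $0<\delta\le\varepsilon/d^{2p}$, the sample complexity of $\alpha$-accurate $(\varepsilon,\delta)$-DP estimation on $\mathcal P_k$ is*
$$\tilde\Theta\left(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha^\tau\varepsilon}\cdot K\right).$$

For $p=2$ we have $K=1$, so the two penalties found in [Nar23], for spectral error and for heavy tails, multiply. For subgaussian data and $p\ge3$, the lower bound inherited from covariance estimation is $d^{3/2}/(\alpha\varepsilon)$, which we improve by a factor of up to $d^{(p-2)/2}$. The matching algorithm combines known mechanisms and takes exponential time. Our second result says that it cannot be made efficient.

**Theorem 1.3** (Informal, see Theorem 5.1). *Assume the tensor PCA conjecture. Let $p\ge3$, let $\alpha$ be an inverse polynomial in $d$, and let $d^{-O(1)}\le\varepsilon\le1$ and $\delta\le\varepsilon/d^{2p}$. A polynomial-time $(\varepsilon,\delta)$-DP algorithm that is $\alpha$-accurate on $\mathcal P_\infty$ requires*
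$$n\ge d^{-o(1)}\cdot\min\left\{\frac{d^{3/2}}{\alpha^3\varepsilon},\frac{d^{(p+1)/2}}{\alpha\varepsilon}\right\}.$$

Hence, under the conjecture, the Gaussian mechanism is essentially optimal among efficient algorithms whenever $\alpha\le d^{-(p-2)/4}$. For larger $\alpha$, we do not know whether Theorem 1.3 is tight.

**Implications:** At constant accuracy, the dimension exponent stays at $3/2$ for all $p\ge2$. Higher moments instead cost more in $\alpha$. When $k\ge2p$ and $\alpha\ge1/R$, the complexity is $\tilde\Theta(d^{3/2}/(\alpha^2\varepsilon))$. In this range heavy tails cost only logarithmic factors, unlike for means and covariances.

Together, the theorems give a computational gap caused by privacy itself. For subgaussian third moments with $\alpha=d^{-1/4}$, $\varepsilon=1$ and $\delta=d^{-6}$, we obtain the following.

| Requirement | Samples |
|---|---|
| Polynomial time | $\tilde O(d^{7/4})$ |
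| Privacy | $\tilde\Theta(d^2)$ |
| Both, under the conjecture | $d^{9/4\pm o(1)}$ |

Theorem 1.2 also holds for accuracy with probability $2/3$, by repetition and a metric median. That step requires evaluating the injective norm, so we claim Theorem 1.3 only for expected error.

### 1.2 Additional related work

Fingerprinting lower bounds for privacy originate in [BUV14]. We use the score form of the method [CWZ23], which Portella and Harvey [PH24] applied to covariances, and the zero-padding idea of [Nar23]. A $1/\alpha^2$ dependence was previously proved for marginals and other counting queries [BUV14, LT24], also by product constructions. Our algorithm uses the relative-error version [GGK+25] of private multiplicative weights [HR10].

Kothari, Manurangsi and Velingker [KMV22] privately and robustly estimate higher moments with polynomially many samples. Nikolov and Tang [NT23] show that Gaussian noise is optimal for moment tensors in entrywise norms among *unbiased* mechanisms. Our lower bounds allow bias. For non-private estimation, see [ACS25, ORT26] and, for computational questions, [THZ26].

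Cryptographic hardness results in privacy typically concern specially constructed tasks, or restrict the output to synthetic data [DNR+09, UV11, Bun20]. Closest to Theorem 1.3 is the work of Georgiev and Hopkins [GH22], who derive gaps for private sparse mean estimation from gaps in robust statistics. Their connection uses very small failure probabilities, which we do not require.

### 1.3 Roadmap

Section 2 outlines the proofs and Section 3 collects tools. Sections 4 and 5 prove the statistical and computational lower bounds. Section 6 gives the algorithms.

## 2 Proof Overview

**Fingerprinting:** We hide a tensor $Y$, with $D\approx rd^2$ entries arranged in $r$ square slices, in a regression model whose features are products of random signs. One block of the moment tensor is proportional to $Y$. Let $F(Y)$ be the expected estimate of $Y$. Privacy bounds the nuclear norm of $\nabla F$ by about $n\varepsilon\alpha\sqrt{dr}$. Whenever this norm must be $\Omega(D)$, we obtain
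$$n\gtrsim\frac{d^{3/2}\sqrt r}{\alpha\varepsilon}.$$
It remains to see how large $r\lesssim d^{p-2}$ can be.

**Statistical lower bound:** Subgaussianity permits a random block with entries of size $1/\sqrt{dr}$. Its injective norm is about $1/\sqrt r$. If $r\lesssim\alpha^{-2}$, an accurate estimator must reproduce this block, and Stein's identity gives $\mathbb E\operatorname{Tr}\nabla F=\Omega(D)$.

**Computational lower bound:** If $r\gg\alpha^{-2}$, the estimator may discard the random block, but it must still retain a rank-one spike of size much larger than $\alpha$. Detecting such a spike is conjecturally hard as long as $r\ll\alpha^{-4}$.

To turn this into a reduction, we add noise to the argument of $F$. On pure noise, the smoothed function nearly equals a constant-degree polynomial $Q$, which we can compute by simulation. The main lemma shows that a small Jacobian prevents $Q$ from retaining the spike. The smoothed function does retain it. Comparing the two therefore detects the spike.

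**Algorithm:** We use Gaussian noise for short samples. For long samples, we privately estimate the tail probabilities of every projection, with smaller error on rarer events, and integrate.

## 3 Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm of the entries of a vector or tensor, and $\|\cdot\|_{op},\|\cdot\|_*$ for the operator and nuclear norms. Constants may depend on $p$ and $k$. Tildes hide polylogarithmic factors in $d,n,1/\alpha,1/\varepsilon,1/\delta$. A *standard Gaussian tensor* has i.i.d. $\mathcal N(0,1)$ entries.

Fix a $1/(2p)$-net $\mathcal V$ of the unit sphere in $\mathbb R^d$ with $\log|\mathcal V|=O(d)$. For symmetric $A$, Banach's theorem states that $\|A\|=\sup_{|v|=1}|\langle A,v^{\otimes p}\rangle|$. Hence
$$\|A\|\le2\max_{v\in\mathcal V}|\langle A,v^{\otimes p}\rangle|.\tag{1}$$

**Private query release:** Let $\bar f$ denote the average of a function $f$ over the dataset.

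**Theorem 3.1** [GGK+25, Theorem 3.1]. *Let $\mathcal F$ be a family of Boolean functions on a finite set $\mathcal X$, and let $\zeta\in(0,1/2)$, $\varepsilon\le1$ and $\delta>0$. There is an $(\varepsilon,\delta)$-DP algorithm that, with probability $1-n^{-2}$, estimates every $\bar f$, $f\in\mathcal F$, within $\zeta\bar f+\xi/\zeta$, where $\xi=\tilde O\big(\sqrt{\log|\mathcal X|}\,\log|\mathcal F|/(n\varepsilon)\big)$.*

Here the tilde also hides powers of $\log\log|\mathcal X|$ and $\log\log|\mathcal F|$.

**Tensor PCA:** As usual for this problem, algorithms may use real arithmetic and sample Gaussians.

**Conjecture 3.2.** Fix $\ell\ge3$ and $\kappa>0$. Let $G\in(\mathbb R^N)^{\otimes\ell}$ be standard Gaussian, let $v$ be an independent uniform unit vector, and let $D=N^\ell$. No randomized polynomial-time algorithm distinguishes $G$ from $G+D^{1/4-\kappa}v^{\otimes\ell}$ with error probability $o(1)$.

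The model is due to Montanari and Richard [MR14]. The conjectured threshold is supported by sum-of-squares and low-degree lower bounds [HKP+17, KWB19], and by reductions from hypergraph planted clique problems [BB20].

**Gaussian analysis:** Let $F:\mathbb R^D\to\mathbb R^D$ be bounded and smooth with bounded derivatives, and let $G,G'$ be independent standard Gaussians. Write $F_j$ for the degree-$j$ part of the Hermite expansion of $F$, and set $A_j=\mathbb E\nabla^jF(G)$. This tensor has an output slot $0$ and is symmetric in its derivative slots $1,\dots,j$. We use the standard identities
$$\mathbb E\langle F_j(G+x),y\rangle=\frac1{j!}\langle A_j,y\otimes x^{\otimes j}\rangle,\tag{2}$$
$$U_\rho F(Y):=\mathbb E\,F\big(\rho Y+\sqrt{1-\rho^2}\,G'\big)=\sum_{j\ge0}\rho^jF_j(Y).\tag{3}$$
The last sum is orthogonal and converges in $L^2$ of the standard Gaussian measure.

**Lemma 3.3** [CW01]. *If $Z$ is a nonzero polynomial of degree at most $l$ in a log-concave random vector, then $\mathbb P(|Z|\le t\,\mathbb E|Z|)\le Cl\,t^{1/l}$ for all $t>0$.*

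**Concentration bounds:** Let $\Delta\in(\mathbb R^D)^{\otimes(j+1)}$ have slots $0,\dots,j$. For a set $U$ of slots, let $\Delta_U$ be the matrix with rows indexed by $U$ and columns by the other slots.

**Lemma 3.4.** *Let $W$ be the $D\times D$ matrix obtained by contracting slots $2,\dots,j$ of $\Delta$ with independent standard Gaussian vectors. For $D\ge2$,*
$$(\mathbb E\|W\|_{op}^2)^{1/2}\le C_j(\log D)^{(j-1)/2}\max_{U:\,0\in U,\ 1\notin U}\|\Delta_U\|_{op}.$$

**Lemma 3.5.** *Let $n\ge d$ and $B\ge1$. Suppose $|X|\le B$ and $\mathbb E\langle X,v\rangle^{2p}\le1$ for all unit $v$. Then i.i.d. copies of $X$ satisfy*
$$\mathbb E\Big\|\frac1n\sum_iX_i^{\otimes p}-\mathbb EX^{\otimes p}\Big\|=O\left(\sqrt{\frac dn}+\frac{B^p\log(2n)\log(2B)}n\right).$$

Lemma 3.4 is the iterated noncommutative Khintchine inequality (see [BLNH25]). A sharp subgaussian form of Lemma 3.5 appears in [ACS25]. Both are proved in Appendix A.

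## 4 Lower Bound for Private Moment Estimation

### 4.1 Setup and assumptions

**Theorem 4.1.** *There are constants $c,C>0$ such that the following holds for $d\ge C$, $\alpha\le c$, $\varepsilon\le1$ and $\delta\le\varepsilon/d^{2p}$. Every $(\varepsilon,\delta)$-DP algorithm $M$ that is $\alpha$-accurate on $\mathcal P_k$ uses*
$$n\ge c\left(\frac d{\alpha^2}+\frac{d^{3/2}K}{\alpha^\tau\varepsilon}\right).$$

Fix such an $M$. Put $m=\lfloor d/p\rfloor$, choose an integer $1\le b\le m$, and set
$$d_1=d_2=m,\qquad d_3=\dots=d_p=b,\qquad r=b^{p-2},\qquad D=m^2r.$$
Our parameter is a $d_1\times\cdots\times d_p$ tensor $Y$. We also view it as an $m\times mr$ matrix or a vector in $\mathbb R^D$. Each column of this matrix has length at most $\|Y\|$, so
$$|Y|\le\sqrt{mr}\,\|Y\|.\tag{4}$$

Choose $\eta\ge1$ and $q\in(0,1]$, with $q=1$ if $k=\infty$. With the constant $c_0$ from Lemma 4.2 below, define $a=\alpha q^{-1/\tau}$ and $\sigma=a/(c_0^p\eta)$. We will always arrange that
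$$\sigma\le1/\sqrt{mr}.\tag{5}$$

**The hard distributions:** Independently draw uniform $z_c\in\{\pm1\}^{d_c}$ for $2\le c\le p$, a vector $g\sim\mathcal N(0,I_m)$, and $\chi\sim\mathrm{Bernoulli}(q)$. Let
$$\phi=z_2\otimes\cdots\otimes z_p,\qquad z_1=\sigma Y\phi+g,\qquad X=\chi\,q^{-1/k}c_0\,(z_1,\dots,z_p),$$
with zeros appended to reach dimension $d$. Call the resulting distribution $\mathcal D_Y$. Since $\mathbb E\phi\phi^\top=I$, the block of its moment tensor corresponding to $z_1\otimes\cdots\otimes z_p$ is
$$q^{1-p/k}c_0^p\sigma Y=(\alpha/\eta)\,Y.$$

For a large constant $C_1$, call $Y$ *tame* if $|Y|\le D/2$ and $\|Y(\cdot,\cdot,z_3,\dots,z_p)\|_{op}\le C_1\sqrt{mr}$ for all sign vectors $z_3,\dots,z_p$.

**Lemma 4.2.** *A standard Gaussian tensor $G$ is tame with probability at least $1-e^{-m}$. If $c_0$ is a sufficiently small constant, then $\mathcal D_Y\in\mathcal P_k$ for every tame $Y$. This remains true if an arbitrary random vector of length at most $1$ is added to $z_1$.*

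*Proof.* For fixed signs, $G(\cdot,\cdot,z_3,\dots,z_p)$ has i.i.d. $\mathcal N(0,r)$ entries. Its norm exceeds $\sqrt r(2\sqrt m+t)$ with probability at most $e^{-t^2/2}$. A union bound over at most $2^{pm}$ sign choices, together with concentration of $|G|$, proves the first claim.

For tame $Y$, condition on $z_3,\dots,z_p$. By (5), $z_1=Az_2+g$ with $\|A\|_{op}\le C_1$. Thus $z_1$ has subgaussian norm $O(1)$, as do the other blocks and any vector of length at most $1$. By the triangle inequality, a constant rescaling puts the whole vector in $\mathcal P_k$. Multiplication by $\chi q^{-1/k}$ preserves $k$th moments. ∎

Let $\hat Y$ be $\eta/\alpha$ times the relevant block of $M$'s output, replaced by zero if any entry exceeds $2D$ in absolute value. The replacement cannot increase the injective distance to a target of Euclidean norm at most $D$. Therefore
$$|\hat Y|\le L:=2D^{3/2}\ \text{ always},\qquad\mathbb E\|\hat Y-Y\|\le\eta\ \text{ for tame }Y.\tag{6}$$

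Define $F(Y)=\mathbb E\hat Y$, with samples drawn from $\mathcal D_Y$. Conditioned on all the $\chi_i$ and signs, $Y$ only shifts the mean of a Gaussian. Hence $F$ is smooth with bounded derivatives. Our fingerprinting quantity is
$$\Lambda=\big(\mathbb E\|\nabla F(G)\|_*^2\big)^{1/2}.$$

### 4.2 Upper bound

**Lemma 4.3.** *We have $\Lambda=O(qn\varepsilon a\sqrt{mr})$.*

*Proof.* Fix $Y$. The score of sample $i$ is $s_i=\chi_i\sigma\,g_i\otimes\phi_i$, where $g_i\otimes\phi_i$ has mean zero and identity covariance. For any fixed $Y_0$ with $|Y_0|\le L$, differentiating the density gives
$$\nabla F(Y)=\sum_i\mathbb E[(\hat Y-Y_0)s_i^\top].$$
Fix a matrix $H$ with $\|H\|_{op}\le1$ and put $Z_i=\langle\hat Y-Y_0,Hs_i\rangle$. Then $\langle H,\nabla F(Y)\rangle=\sum_i\mathbb EZ_i$.

Define $Z_i'$ in the same way, except that $\hat Y$ is computed after replacing sample $i$ with an independent copy. By independence,
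$$\mathbb EZ_i'=0,\qquad\mathbb E|Z_i'|\le q\sigma\,\mathbb E|\hat Y-Y_0|.$$
Given all the samples, both $|Z_i|$ and $|Z_i'|$ are at most $2L|s_i|$. Integrating the privacy inequality over thresholds, and then averaging over the samples, gives
$$\mathbb E(Z_i)_+\le e^{\varepsilon}\,\mathbb E(Z_i')_++2L\delta\,\mathbb E|s_i|,\qquad\mathbb E(Z_i)_-\ge e^{-\varepsilon}\,\mathbb E(Z_i')_--2L\delta\,\mathbb E|s_i|.$$
Subtract, and use $\mathbb E|s_i|\le q\sigma\sqrt D$ and $\delta D^2\le\varepsilon$. Summing over $i$ and maximizing over $H$ yields
$$\|\nabla F(Y)\|_*\le qn\varepsilon\sigma\big(2\,\mathbb E|\hat Y-Y_0|+8\big).$$
For tame $Y$, take $Y_0=Y$ and apply (4) and (6). Otherwise take $Y_0=0$. By Lemma 4.2,
$$\Lambda\le qn\varepsilon\sigma\big(2\eta\sqrt{mr}+8+2Le^{-m/2}\big).$$
The claim follows because $\eta\ge1$ and $\sigma\eta=O(a)$. ∎

### 4.3 Lower bound

*Proof of Theorem 4.1.* Let $c_1=c_0^p/2$. Choose $a\in[\alpha,c_1]$ and set $q=(\alpha/a)^\tau$ and $\eta=\sqrt m/2$. Condition (5) becomes $r\le(c_1/a)^2$. The largest permitted $b$ gives $\sqrt r=\Omega(\min\{1/a,R\})$.

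By (4), (6) and Lemma 4.2, $\mathbb E|F(G)-G|^2\le\eta^2mr+o(1)=D/4+o(1)$. Stein's identity and Cauchy–Schwarz now give
$$\Lambda\ge\mathbb E\operatorname{Tr}\nabla F(G)=\mathbb E\langle F(G),G\rangle\ge D-\sqrt{D\cdot\mathbb E|F(G)-G|^2}\ge D/3.$$
Comparing with Lemma 4.3,
$$n=\Omega\left(\frac{d^{3/2}}\varepsilon\Big(\frac a\alpha\Big)^\tau\,\frac{\min\{1/a,R\}}a\right).$$
Take $a=\alpha$ if $k=\infty$, take $a=\max\{\alpha,c_1/R\}$ if $1<\tau<2$, and take $a=c_1$ if $\tau\ge2$. Each choice gives $\Omega(d^{3/2}K/(\alpha^\tau\varepsilon))$.

Finally, consider $X=c_0(1,\mu+g)$, with $|\mu|\le1$ and $g\sim\mathcal N(0,I_{d-1})$. For small $c_0$ its law is in $\mathcal P_k$, and one fiber of its moment tensor contains $c_0^p\mu$. The classical lower bound for Gaussian mean estimation gives $n=\Omega(d/\alpha^2)$. ∎

## 5 Lower Bound for Polynomial-Time Private Moment Estimation

**Theorem 5.1.** *Fix $p\ge3$ and $h,\gamma>0$. Let $\alpha=d^{-h}$, $d^{-O(1)}\le\varepsilon\le1$ and $\delta\le\varepsilon/d^{2p}$. Suppose that, for all large $d$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm is $\alpha$-accurate on $\mathcal P_\infty$ with*
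$$n\le d^{-\gamma}\cdot\frac{d^{3/2}}{\alpha\varepsilon}\min\{\alpha^{-2},R\}.$$
*Then Conjecture 3.2 is false.*

### 5.1 Setup and assumptions

We use the construction of Section 4.1 with $k=\infty$ and $q=1$. Choose a rational $\theta=e_2/e_1\in(0,1]$ such that
$$\min\{4h,p-2\}-\gamma<\theta(p-2)<4h.$$
Let $N\to\infty$ and set $m=N^{e_1}$, $b=N^{e_2}$ and $d=pm$. Then $D=N^\ell$, where $\ell=2e_1+(p-2)e_2$.

The quantity $\alpha r^{1/4}$ is polynomially small. We can therefore fix $\kappa\in(0,1/12)$ such that $\alpha r^{1/4}\le c_0^pD^{-3\kappa}$ for large $N$. Put
$$\lambda=D^{1/4-\kappa},\qquad\rho=D^{-\kappa},\qquad\beta=\rho\lambda,\qquad\eta=D^{1/4-3\kappa}.$$
Then $\sigma=\alpha/(c_0^p\eta)$ satisfies (5), and $\sigma\beta\le D^{-2\kappa}$. Also $\eta\to\infty$ and $\eta=o(\beta)$. Lemma 4.3 and the choice of $\theta$ give
$$\frac\Lambda D=O\left(\frac{n\varepsilon\alpha}{m^{3/2}\sqrt r}\right)=O(d^{-\gamma/2}).\tag{7}$$

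Let $S=u_1\otimes\cdots\otimes u_p$, where the $u_c$ are independent and uniform in the unit balls of $\mathbb R^{d_c}$. Then $|S|\le1$ and $\mathbb E|S|^2\to1$. It suffices to distinguish
$$Y=G\qquad\text{from}\qquad Y=G+\lambda S.$$
Indeed, given an instance of Conjecture 3.2, group its $\ell$ modes into $p$ modes of dimensions $d_1,\dots,d_p$, and apply an independent uniform orthogonal matrix to each. This makes the factors of the spike independent uniform unit vectors. Next let $t$ be the product of the lengths of independent uniform points in the $p$ balls, and replace $Y$ by $tY+\sqrt{1-t^2}\,G'$. These steps produce exactly the two distributions above.

We first check that $F$ retains a spike of size $\beta$.

**Lemma 5.2.** *We have $\mathbb E\,|\langle F(G+\beta S)-\beta S,S\rangle|\le3\eta$.*

*Proof.* Fix $S$ and a tame $G$, and let $Y=G+\beta S$. For one sample from $\mathcal D_Y$, let $\mathcal E$ be the event that $|\langle u_c,z_c\rangle|\le\log d$ for all $c\ge2$. By Hoeffding's inequality, $\mathcal E$ fails with probability $d^{-\omega(1)}$. Modify the distribution by setting
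$$z_1=\sigma G\phi+g+\sigma\beta S\phi\cdot\mathbf 1_{\mathcal E}.$$
The last term has length at most $\sigma\beta\log^{p-1}d\le1$, so the modified distribution is in $\mathcal P_\infty$ by Lemma 4.2. Its moment block is $(\alpha/\eta)\tilde Y$, where $|\tilde Y-Y|=d^{-\omega(1)}$ and $|\tilde Y|\le D$. Under it, $\mathbb E\|\hat Y-\tilde Y\|\le\eta$.

Since $n$ is polynomial in $d$, the two laws of the dataset have total variation distance $d^{-\omega(1)}$. As $|\hat Y|\le L$, it follows that $\|F(Y)-Y\|\le2\eta$. Because $S$ has rank one,
$$|\langle F(Y)-\beta S,S\rangle|\le2\eta+|\langle G,S\rangle|.$$
The last term has expectation at most $1$. The tensors $G$ that are not tame contribute at most $(L+\beta)e^{-m}=o(1)$. ∎

### 5.2 A low-degree fingerprinting lemma

Stein's identity controls the linear part of $F$ by its Jacobian. The next lemma does the same in every constant degree. Expansions of this kind also appear in low-degree analyses of tensor PCA [KMW24].

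**Lemma 5.3.** *For every fixed $j\ge0$, the tensor $A_j=\mathbb E\nabla^jF(G)$ satisfies*
$$\big|\langle A_j,\mathbb ES^{\otimes(j+1)}\rangle\big|\le C_j\,\frac\Lambda D\left(\frac{\sqrt{\log D}}{D^{1/4}}\right)^{j-1},$$
*and the left side is zero when $j$ is even.*

*Proof.* The even case holds because $S$ and $-S$ have the same law. Let $j$ be odd, and let $V=\{0,\dots,j\}$.

For a perfect matching of $V$, form the tensor that is a product of Kronecker deltas along the matched pairs. The moment $\mathbb Eu_c^{\otimes(j+1)}$ is the sum of these tensors, divided by $(d_c+2)(d_c+4)\cdots(d_c+j+1)$. Hence
$$\mathbb ES^{\otimes(j+1)}=\nu\sum_\Gamma\Delta^\Gamma,\qquad0<\nu\le D^{-(j+1)/2}.$$
Here $\Gamma=(\Gamma_1,\dots,\Gamma_p)$ ranges over tuples of perfect matchings, and $\Delta^\Gamma$ identifies the mode-$c$ indices of the slots matched by $\Gamma_c$. There are only constantly many tuples. Fix one and write $\Delta=\Delta^\Gamma$.

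View $\Gamma$ as a multigraph on $V$ in which the edges of $\Gamma_c$ have weight $\log d_c$. Let $w(U)$ be the weight of the cut defined by $U\subset V$. The matrix $\Delta_U$ is a tensor product with one factor per edge. A cut edge contributes an identity matrix. An uncut edge of $\Gamma_c$ contributes a row or column vector of length $\sqrt{d_c}$. Therefore
$$\|\Delta_U\|_{op}=D^{(j+1)/4}e^{-w(U)/2}.\tag{8}$$

We claim there is a vertex $i\ne0$ such that every cut separating $0$ from $i$ has weight at least $\log D$. The argument follows Padberg and Rao [PR82]. Every weighted graph has a Gomory–Hu tree [GH61]: a tree on its vertices such that deleting any tree edge defines a minimum cut between that edge's endpoints. Deleting vertex $0$ from this tree leaves $j$ vertices, so some remaining component $U$ has odd size. Let $i$ be the tree neighbor of $0$ in $U$. Then $U$ defines a minimum cut between $0$ and $i$. Every perfect matching has an edge leaving the odd set $U$, so $w(U)\ge\sum_c\log d_c=\log D$. This proves the claim.

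Since $A_j$ is symmetric in slots $1,\dots,j$, we may assume $i=1$. Contract slots $2,\dots,j$ of $\Delta$ with independent standard Gaussians $G_2,\dots,G_j$ to obtain a matrix $W$. By (8), the claim and Lemma 3.4,
$$(\mathbb E\|W\|_{op}^2)^{1/2}\le C_j(\log D)^{(j-1)/2}D^{(j-1)/4}.$$

For $j\ge3$, realize $G$ as $(G_2+\dots+G_j)/\sqrt{j-1}$. Integrating by parts once in each of $G_2,\dots,G_j$ gives
$$\langle A_j,\Delta\rangle=(j-1)^{(j-1)/2}\,\mathbb E\langle\nabla F(G),W\rangle.$$
For $j=1$, the same identity holds with $W=I$ and prefactor $1$. Norm duality and Cauchy–Schwarz bound the expectation in absolute value by $\Lambda(\mathbb E\|W\|_{op}^2)^{1/2}$. Multiplying by $\nu$ and summing over $\Gamma$ proves the lemma. ∎

### 5.3 The reduction

*Proof of Theorem 5.1.* Let $J=\lceil2/\kappa\rceil$ and $Q=\sum_{j\le J}\rho^jF_j$. On input $Y$, the test estimates
$$\Psi(Y)=|U_\rho F(Y)-Q(Y)|$$
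and reports a spike if the estimate exceeds $1$.

*Running time.* The vector $U_\rho F(Y)$ is the mean of a random vector of length at most $L$. We can sample that vector by adding noise to $Y$, generating $n$ samples from the corresponding distribution, and running $M$. The polynomial $Q$ has at most $(D+1)^J$ vector coefficients. Up to a power of $\rho$, each is $\mathbb E[\hat Y\,\mathsf h(G)]$, where $\mathsf h$ is a normalized Hermite polynomial and the data come from $\mathcal D_G$. The vector inside this expectation has second moment at most $L^2$.

Under either hypothesis, $|Y|\le D$ with probability $1-o(1)$, and then each $\mathsf h(Y)$ is polynomially bounded. Polynomially many simulations therefore determine $\Psi(Y)$ within $o(1)$, with probability $1-o(1)$.

*Without a spike.* By (3),
$$\mathbb E\Psi(G)^2\le\rho^{2J}L^2\le4/D.$$
So the test errs with probability $o(1)$.

*With a spike.* Let $Y=G+\lambda S$, and define
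$$Z=\langle Q(Y)-\beta S,S\rangle,\qquad Z'=\langle U_\rho F(Y)-\beta S,S\rangle.$$
Since $|S|\le1$, we have $\Psi(Y)\ge|Z|-|Z'|$. The tensor $\rho Y+\sqrt{1-\rho^2}\,G'$ is $\beta S$ plus independent standard Gaussian noise. Thus Jensen's inequality and Lemma 5.2 give $\mathbb E|Z'|\le3\eta$. By Markov's inequality, $|Z'|\le\sqrt{\beta\eta}$ with probability $1-o(1)$.

On the other hand, $\beta\sqrt{\log D}\le D^{1/4}$. So (2), Lemma 5.3 and (7) give
$$\big|\mathbb E\langle Q(Y),S\rangle\big|=\Big|\sum_{j\le J}\frac{\beta^j}{j!}\langle A_j,\mathbb ES^{\otimes(j+1)}\rangle\Big|=O(\beta\Lambda/D)=o(\beta).$$
As $\mathbb E|S|^2\to1$, this implies $\mathbb E|Z|\ge\beta/2$.

Now $Z$ is a polynomial of constant degree in $(G,u_1,\dots,u_p)$, whose joint law is log-concave. Since $\sqrt{\beta\eta}=o(\beta)$, Lemma 3.3 shows that $|Z|\ge2\sqrt{\beta\eta}$ with probability $1-o(1)$. Hence $\Psi(Y)\ge\sqrt{\beta\eta}\to\infty$ with probability $1-o(1)$, and the test is again correct. ∎

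When $h>(p-2)/4$, we can take $e_1=e_2=1$, so only the order-$p$ case of the conjecture is needed.

## 6 Matching Algorithms

**Theorem 6.1.** *For $\alpha,\varepsilon\le1$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP algorithm that is $\alpha$-accurate on $\mathcal P_k$ with*
$$n=\tilde O\left(\frac d{\alpha^2}+\frac{d^{3/2}K}{\alpha^\tau\varepsilon}\right).$$
*On $\mathcal P_\infty$, polynomial time is achievable with $\tilde O(d/\alpha^2+d^{(p+1)/2}/(\alpha\varepsilon))$ samples privately, and with $\tilde O(d/\alpha^2+d^{p/2}/\alpha)$ samples without privacy.*

We begin with a consequence of Theorem 3.1.

**Lemma 6.2.** *Given i.i.d. samples on $\mathcal X$ and known bounds $\mathbb Ef\le\pi_f\le1$, one can privately estimate every $\mathbb Ef$, $f\in\mathcal F$, within $O(\sqrt{\pi_f\xi}+\xi)$ with probability $1-O(1/n)$. Here $\xi=\tilde O\big(\sqrt{\log|\mathcal X|}\log|\mathcal F|/(n\varepsilon)\big)$.*

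*Proof.* Run Theorem 3.1 for each power of two $\zeta\in[1/(16n),1/4]$, dividing the privacy budget equally. We may take $\xi\ge\log(3n|\mathcal F|)/n$. By Bernstein's inequality, with the stated probability every $f$ has $|\bar f-\mathbb Ef|=O(\sqrt{\pi_f\xi}+\xi)$, and so $\bar f=O(\pi_f+\xi)$. For each $f$, use the run with $\zeta$ within a factor of two of $\frac14\sqrt{\xi/(\pi_f+\xi)}$. ∎

*Proof of Theorem 6.1.* It suffices to obtain expected error $O(\alpha)$. First let $k$ be finite. The constants in this part depend only on $p$ and $\min\{k,2p\}$. By Jensen's inequality, $\mathbb E|X|^s\le d^{s/2}$ for $2\le s\le k$.

*Discretization.* Replace samples longer than a sufficiently large polynomial in $d/\alpha$ by zero. Round the others to a sufficiently fine inverse-polynomial grid. This changes $T$ by at most $\alpha$, and keeps each projection's $L^k$ norm at most $2$. After rescaling, we may assume the distribution lies in $\mathcal P_k$ and is supported on a known set $\mathcal X$ with $\log|\mathcal X|=\tilde O(d)$.

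If $\tau\le2$ and $\alpha<1/R$, set $q=(\alpha R)^\tau$ and $B=\sqrt d\,q^{-1/k}$. Otherwise set $q=1$ and $B=0$. In both cases $\mathbb P(|X|>B)\le q$. We estimate the contributions of short and long samples separately, each with half the privacy budget.

*Short samples.* There is nothing to do if $B=0$. Otherwise $k\ge2p$. The tensor $\frac1n\sum_iX_i^{\otimes p}\mathbf 1\{|X_i|\le B\}$ has Euclidean sensitivity $2B^p/n$, so Gaussian noise of standard deviation $\tilde O(B^p/(n\varepsilon))$ per entry makes it private. A standard Gaussian tensor has expected injective norm $O(\sqrt d)$. By Lemma 3.5, the expected error is
$$\tilde O\left(\sqrt{d/n}+\sqrt d\,B^p/(n\varepsilon)\right).$$
This is $O(\alpha)$ at the stated sample size, since $\sqrt d\,B^p/\alpha=d^{3/2}K/\alpha^\tau$.

*Long samples.* For $v\in\mathcal V$ and $u>0$, define
$$f_{v,u}^\pm(x)=\mathbf 1\{|x|>B,\ \pm\langle x,v\rangle^p>u\}.$$
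On $\mathcal X$ there are at most $2|\mathcal V|(|\mathcal X|+1)$ distinct functions of this form. They satisfy $\mathbb Ef^\pm_{v,u}\le\pi(u):=\min\{q,u^{-k/p}\}$. Apply Lemma 6.2, using the best such bound for each function. Then $\xi=\tilde O(d^{3/2}/(n\varepsilon))$. We substitute the estimates into
$$\mathbb E\big[\langle X,v\rangle^p\mathbf 1\{|X|>B\}\big]=\int_0^\infty(\mathbb Ef^+_{v,u}-\mathbb Ef^-_{v,u})\,du,$$
stopping the integral at $H=\alpha^{1-\tau}$. Stopping costs at most $H^{1-k/p}=\alpha$. Splitting the range at $q^{-p/k}\in[1,H]$ gives
$$\int_0^H\sqrt{\pi(u)}\,du\le(1+\log H)\max\{q^{1/2-p/k},\alpha^{1-\tau/2}\}=(1+\log H)\sqrt{\alpha^{2-\tau}K}.$$
The stated sample size ensures $\xi\le\alpha^\tau/(K(1+\log H)^2)$. Thus the integrated error, including the term $H\xi$, is $O(\alpha)$ for every $v\in\mathcal V$.

Among symmetric tensors of norm at most $1$, choose one minimizing the largest discrepancy from these estimates. The true contribution of the long samples is a candidate. So (1) gives error $O(\alpha)$ when Lemma 6.2 succeeds, and the error is at most $2$ otherwise. Adding the two estimates proves the claim for finite $k$.

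*Subgaussian data.* Take $k=2p+\log(1/\alpha)$. If the law of $X$ is in $\mathcal P_\infty$, that of $X/\sqrt k$ is in $\mathcal P_k$. Apply the finite case with accuracy $\alpha'=\alpha k^{-p/2}$. Since $(\alpha')^{1-\tau}=O(1)$, this loses only logarithmic factors.

For the polynomial-time claims, make the same rescaling, take $q=(\alpha')^\tau$ and $B=\sqrt d\,q^{-1/k}=O(\sqrt d)$, and use only the short samples, with or without noise. By Hölder's inequality, omitting the long samples costs at most $q^{1-p/k}=\alpha'$. ∎

## A Omitted Proofs

*Proof of Lemma 3.4.* For fixed $n_1\times n_2$ matrices $B_a$ and independent standard Gaussians $g_a$, the matrix Gaussian series inequality [Tro15, Section 4.1] gives
$$\mathbb E\Big\|\sum_ag_aB_a\Big\|_{op}^2\le C\log(n_1+n_2)\Big(\Big\|\sum_aB_aB_a^\top\Big\|_{op}+\Big\|\sum_aB_a^\top B_a\Big\|_{op}\Big).$$
The two terms are the squared norms of the matrices obtained by making $a$ a column index or a row index. Apply this to one Gaussian vector at a time, conditioning on the others. After $j-1$ steps we have a sum of $2^{j-1}$ terms $\|\Delta_U\|_{op}^2$, each with $0\in U$ and $1\notin U$. Every logarithmic factor is $O(j\log D)$. ∎

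*Proof of Lemma 3.5.* By (1), it suffices to consider $v\in\mathcal V$. Define $t\ge1$ by $t^p=\sqrt{n/d}$. The variable $\langle X,v\rangle^p\mathbf 1\{|\langle X,v\rangle|\le t\}$ has variance at most $1$ and magnitude at most $t^p$. By Bernstein's inequality, the expected maximum deviation of its empirical mean over $\mathcal V$ is $O(\sqrt{d/n}+t^pd/n)=O(\sqrt{d/n})$. The discarded part has population mean at most $t^{-p}=\sqrt{d/n}$ in magnitude.

We bound the discarded empirical part by the standard perceptron compression argument. Fix $s\in[t,B]$ and a unit $v$, and let $I=\{i:\langle X_i,v\rangle>s\}$. Start from $w=0$. While some $i\in I$ has $\langle X_i,w\rangle\le s|w|/2$, add $X_i$ to $w$.

After $l$ steps, $|w|\ge\langle w,v\rangle\ge ls$. Each step increases $|w|$ by at most $B$. If $|w|\ge2B^2/s$, the increase is at most $s/2+B^2/(2|w|)\le3s/4$. Hence $ls\le2B^2/s+B+3ls/4$, and the process stops after at most $12B^2/s^2$ steps. At that point every $i\in I$ satisfies $\langle X_i,w\rangle>s|w|/2$.

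There are at most $(n+1)^{12B^2/s^2}$ possible index sequences. For a fixed sequence, the unused samples are independent of $w$, and each satisfies the last inequality with probability at most $(2/s)^{2p}$. A Chernoff bound and a union bound give
$$\mathbb E\sup_{|v|=1}\#\{i:|\langle X_i,v\rangle|>s\}=O\big(ns^{-2p}+(B/s)^2\log(2n)\big).$$
Thus projections with magnitude in $(s,2s]$ contribute $O(s^{-p}+B^p\log(2n)/n)$ to the expected supremum. Summing over $s=t,2t,4t,\dots$ up to $B$ completes the proof. ∎
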